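# Minimax Optimal Online List Regression with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online list regression, in which a learner announces $k$ predictions, pays only for the closest one, and competes with the best $k$-subset of $N$ experts. Known methods either enumerate the subsets or lose an approximation factor. For real-valued outcomes, we give an algorithm that does neither. It takes $O(N\log N)$ time per round and attains the minimax regret. Under the loss $|z-y|^p$ with $p\ge1$, for $2\le k\le N/2$ and long horizons $T$, this regret is $\Theta(\sqrt{T\ln(N/k)/k^{p}})$. For $d$-dimensional outcomes and any $p>0$, we show that it is $\Theta(\sqrt{T\ln(N/k)\max\{k^{1-2p/d},k^{-p/d}\}})$, with constants that depend only on $p$. As a consequence, for every $d\ge2$ we determine the exponent of $k$ in the minimax excess distortion of vector quantization, which Bartlett, Linder and Lugosi left open in 1998.

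## I. Introduction

### A. Preliminaries

When an outcome has several plausible values, it is natural to predict a short list and to score the list by its best entry. This *min-loss* is the objective of multiple choice learning [1], agnostic mixed linear regression [2], [3] and list learning [4], [5]. For constant predictors it is the objective of quantization and clustering [6], [7]. We consider it in an adversarial online setting with the following rules:

- In each round, $N$ experts reveal their predictions.
- The learner outputs exactly $k$ points, which need not be among those predictions.
- The outcome is revealed, and the learner pays the loss of its closest point.
- The benchmark is the best fixed set of $k$ experts, scored in the same way.

Two questions arise. The first is computational. The benchmark ranges over $\binom Nk$ sets, and evaluating it is NP-hard, since it contains maximum coverage. Can a polynomial-time learner match it without an approximation factor or a longer list? The second is statistical. A larger $k$ makes the benchmark richer, but it also lets the learner cover more outcomes. How does the minimax regret depend on $k$?

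We answer the first question positively for real-valued outcomes. Our algorithm keeps one weight per expert and outputs $k$ equally spaced quantiles of the weighted advice. We answer the second question in every dimension. The main device is one auxiliary expert that spreads predictions uniformly. Low regret against this expert forces the second moments of the learner's losses to be small, which in turn lowers the regret against every subset.

### B. Prior Art and Comparison

Let the loss be the $p$-th power of the distance in dimension $d$, and put $\Lambda=\ln(2eN/k)$. Exponential weights over all subsets has regret $O(\sqrt{k\Lambda T})$ [8]. Cohen-Addad et al. [7] use this method for online $k$-means. One can do better by adding a fixed list that covers the domain and applying a small-loss bound. This gives $O(\sqrt{k^{1-p/d}\Lambda T})$ for long horizons, the best rate we know how to obtain from earlier work. Both methods keep $\binom Nk$ weights.

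The efficient methods have weaker guarantees. Online submodular maximization attains a $1-1/e$ fraction of the best reward [9], [10]. Fotakis et al. [11] learn a fractional clustering and round it, losing a constant factor. Neither guarantee implies sublinear regret. Dynamic programming is exact for scalar quantizers [12], but it needs the candidates to keep a fixed order, whereas experts can change order in every round.

For mixed linear regression under the min-loss, Pal et al. [2] prove generalization bounds that grow with $k$. The guarantees for alternating minimization and EM in [2], [3] require a good initialization. Pabbaraju and Sarmasarkar [4] and Moran et al. [5] characterize which classes are list learnable, without regard to running time.

The dependence on $k$ was unsettled even for constant predictors and $n$ i.i.d. samples. On a Euclidean ball of unit diameter, Bartlett, Linder and Lugosi [6] showed that, for $k\ge3$ and large $n$, the minimax excess squared distortion lies between
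$$c\sqrt{k^{1-4/d}/n}\qquad\text{and}\qquad C\sqrt{d\,k^{1-2/d}\ln n/n}.\tag{1}$$
They left the correct exponent open. The later dimension-free bound $\tilde O(\sqrt{k/n})$ [13] nearly closes the gap when $d\gtrsim\ln k$, but not in fixed dimension.

Several of our ingredients are known.

- Vural et al. [14] weight the constituents of a subset individually, pay $\ln(N/k)$ for each, and withhold credit for arms that are already played with certainty. They treat additive gains. We apply these techniques to all sublevel sets of the loss at once.
- The resulting gains are the dual variables of the $k$-median relaxation [15], which also appear in [11]. This relaxation is integral on a fixed line [16].
- Our rounding is systematic sampling [17], used for online subset selection in [18].
- Weighing the gain from inserting a point against the cost of deleting one is a tool of quantization theory [19].
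- Auxiliary experts defined through the learner's own distribution appear in [20], and second-order tuning of exponential weights appears in [21].

### C. Contributions

- We give, to our knowledge, the first polynomial-time algorithm with sublinear regret against the best $k$ real-valued experts under the min-loss. It needs neither $T$ nor $p$ as a tuning parameter.
- We determine the long-horizon minimax regret for every $p>0$, dimension and norm. It is smaller than the rate of the exponential-time method above by a factor $k^{\min\{p/d,1\}/2}$, and its form changes at $p=d$.
- We show that the lower bound in (1) has the correct exponent of $k$ for every $d\ge2$.

### D. Organization of the Paper

Section II defines the problem. Section III gives the efficient algorithm and the lower bound. Section IV treats vector-valued outcomes, and Section V discusses what remains open. The appendices contain the subroutines and the proofs of the upper bounds.

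## II. Problem Description

Fix a norm on $\mathbb R^d$ and let $\mathcal Y$ be the closed ball of radius $1/2$ around the origin. For $d=1$ we identify $\mathcal Y$ with $[0,1]$. Let $2\le k\le N$ and $[N]=\{1,\dots,N\}$.

In round $t$, an adversary who knows the learner's earlier lists chooses advice $f_{t,1},\dots,f_{t,N}\in\mathcal Y$ and an outcome $y_t\in\mathcal Y$. The learner sees the advice, draws a list $Z_t\in\mathcal Y^k$, and then sees $y_t$. Unless stated otherwise, $\ell_t(z)=\|z-y_t\|^p$ for a fixed $p>0$. The loss of a list is $\ell_t(Z)=\min_{z\in Z}\ell_t(z)$. With $f_t(A)=(f_{t,i})_{i\in A}$, the regret is
$$R(T)=\sum_{t=1}^T\ell_t(Z_t)-\min_{A\subseteq[N],\,|A|=k}\ \sum_{t=1}^T\ell_t(f_t(A)).$$

We write $\mathbb E_t$ for the expectation over the draw of $Z_t$ alone. Positive constants $c_p,C_p$ depend only on $p$ and may change between lines. Throughout,
$$\Lambda=\ln\frac{2eN}k,\qquad D=k\Lambda,\qquad s=\frac pd,\qquad \theta=k^{-\min\{s,1\}},\qquad \sigma^2=\theta k^{-s}.$$
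We will show that, for $N\ge2k$ and $\sigma^2T\ge D$, the minimax expected regret is of order
$$\sqrt{D\sigma^2T}=\sqrt{T\Lambda\max\{k^{1-2p/d},\,k^{-p/d}\}}.$$

We use three standard volume estimates.

- **(V1)** If $U$ is uniform on $\mathcal Y$, $y\in\mathcal Y$ and $r\in[0,1]$, then $\Pr[\|U-y\|\le r]\ge r^d$. Indeed, $(1-r)y+r\mathcal Y$ lies in $\mathcal Y$ and within distance $r$ of $y$.
- **(V2)** For $0<h\le1$, a subset of $\mathcal Y$ with pairwise distances above $h$ has at most $(2/h)^d$ points.
- **(V3)** A ball of radius $r$ contains $k$ points with pairwise distances at least $rk^{-1/d}$.

## III. List Regression on the Line

Both of our algorithms use the following form of exponential weights, denoted $\mathrm{EW}(\pi,B)$. It takes a prior $\pi$ on a finite set and a number $B\ge1$. Given cost vectors $c_t$ with entries in $[-1,1]$, it forms the distributions
$$w_{t,i}\propto\pi_i\exp\Big(-\eta_t\sum_{r<t}c_{r,i}\Big),\qquad \eta_t=\sqrt{\frac B{B+V_{t-1}}},\qquad V_t=\sum_{r\le t}\sum_iw_{r,i}c_{r,i}^2 .$$

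In Algorithm 1, $d=1$, and expert $0$ is an auxiliary expert whose advice is the uniform distribution.

> **Algorithm 1: Quantile-Hedge**
>
> Run $\mathrm{EW}(\pi,\Lambda)$ on $\{0,1,\dots,N\}$ with $\pi_0=1/2$ and $\pi_i=1/(2N)$ for $i\ge1$. In round $t$:
>
> 1. Form the distribution $\mu_t=w_{t,0}\,\mathrm{Unif}[0,1]+\sum_{i\ge1}w_{t,i}\,\delta_{f_{t,i}}$.
> 2. Draw $\xi$ uniformly from $(0,1)$. Output the quantiles of $\mu_t$ at the levels $(j-1+\xi)/k$, $j\in[k]$.
> 3. Observe $\ell_t$ and set $\lambda_t=\min\{\lambda\ge0:\mu_t(\ell_t\le\lambda)\ge1/k\}$.
> 4. Let $g_t(z)=(\lambda_t-\ell_t(z))_+$. Put $g_{t,i}=g_t(f_{t,i})$ for $i\ge1$ and $g_{t,0}=\int_0^1g_t(z)\,dz$.
> 5. Pass the costs $c_{t,i}=-g_{t,i}$ to EW.

The list almost surely contains a point with loss at most $\lambda_t$. An expert is therefore credited only for its improvement on $\lambda_t$.

For $\ell_t(z)=|z-y_t|^p$, steps 2 and 3 each require one sort and one scan, and the integral has a closed form. A round takes $O(N\log N)$ real operations and $O(N)$ memory.

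Call a function *quasi-convex* if its sublevel sets are intervals. The next lemma reduces the competition with subsets to a competition with single experts.

**Lemma III.1.** *If $\ell_t:[0,1]\to[0,1]$ is quasi-convex, then for every $k$-subset $A$ of $[N]$,*
$$\mathbb E_t\ell_t(Z_t)-\ell_t(f_t(A))\le\sum_{i\in A}\big(g_{t,i}-\langle w_t,g_t\rangle\big),$$
*where $\langle w_t,g_t\rangle=\sum_{i=0}^Nw_{t,i}g_{t,i}$.*

*Proof.* See Appendix B.

**Theorem III.2.** *Let the adversary choose arbitrary quasi-convex losses $\ell_t:[0,1]\to[0,1]$, each revealed after its round.*

*(i) Quantile-Hedge satisfies $\mathbb ER(T)\le3\sqrt{DT}+D$.*

*(ii) Suppose also that each $\ell_t$ has a minimizer $y_t$ with $\ell_t(z)\le\ell_t(y_t)+|z-y_t|^p$ for all $z$. Then*
$$\mathbb ER(T)\le C_p\big(\sqrt{D\sigma^2T}+D\big).$$

*Proof.* See Appendix B.

The leading term is $\sqrt{T\Lambda/k}$ for the absolute and pinball losses, and $\sqrt{T\Lambda}/k$ for the squared loss. Part (i) includes list classification, since the zero-one loss is quasi-convex under any placement of the labels on the line.

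**Corollary III.1 (mixed linear regression).** *Let the covariates $x_t$ lie in the Euclidean unit ball of $\mathbb R^q$, let $y_t\in[-1,1]$, and let $T\ge2$. Under the squared min-loss, there is an algorithm whose expected regret against the best $k$ linear predictors of norm at most one is*
$$O\Big(\frac{\sqrt{qT\ln T}}k+kq\ln T\Big).$$
*For fixed $q$, its running time is polynomial in $k$ and $T$.*

*Proof.* Take as experts a $(1/T)$-net of the unit ball. It has at most $(3T)^q$ elements, which we pad with copies if there are fewer than $k$. Rounding the predictors to the net changes their total loss by at most $4$. Rescale $[-1,1]$ to $[0,1]$ and apply Theorem III.2 with $p=2$. ∎

Finding the best $k$ predictors is NP-hard already for affine functions of one variable, since it includes covering planar points by $k$ lines [22]. The algorithm matches their loss without finding them.

We next show that the leading term of Theorem III.2 is optimal. The lower bound holds in every dimension.

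**Theorem III.3.** *Let $N\ge2k$ and $\sigma^2T\ge D$. There are a fixed advice sequence and a distribution $\nu$ on $\mathcal Y$ such that, if the outcomes are i.i.d. from $\nu$, every learner has*
$$\mathbb ER(T)\ge c_p\sqrt{D\sigma^2T}.$$

*Proof.* We construct a distribution with many optimal lists. The learner cannot beat them in expectation, while the benchmark selects the luckiest ones.

Put $n=\lfloor k/2\rfloor$ and $b=\lfloor\log_2(N/k)\rfloor\ge1$. Since $2n\le k\le3n$ and $b/2\le\Lambda\le4b$, we have $nb\le D\le12nb$.

*Step 1: the distribution.* Fix a unit vector $\omega$. A *triple* consists of the atoms $x-\Delta\omega,\ x,\ x+\Delta\omega$, each of mass $a$. The support of $\nu$ consists of $J$ triples and $k-2J$ single atoms. We call each triple and each single atom a *site*. Let
$$\beta=\min\{1,2^{1-p}\},\qquad\tau=a\beta\Delta^p.$$
An atom $x$ is *cheap* for a point $z$ if $\nu(x)\|x-z\|^p<\tau$. We require two properties:

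- (a) For every $z$, all atoms that are cheap for $z$ belong to one site.
- (b) $\Delta^{2p}aJ\ge c_p\sigma^2$.

An atom of mass $a$ is cheap only for points at distance less than $\Delta$ from it.

If $s\le1$ or $k=2$, take $J=n$, $\Delta=k^{-1/d}/16$, and give every atom the mass $a=1/(k+n)$. By (V3), the centers of the sites can be placed in the ball of radius $1/4$ around the origin at pairwise distances at least $4\Delta$. This gives (a). Since $aJ\ge1/4$, we have $\Delta^{2p}aJ\ge c_pk^{-2s}$, which gives (b).

If $s>1$ and $k\ge3$, take $J=1$, $\Delta=1/16$ and $a=16^{-p}k^{-1-s}/2\le1/6$. Then (b) holds. Center the triple at $-\omega/4$. Place the $k-2$ single atoms in the ball of radius $1/8$ around $\omega/4$, at pairwise distances at least $k^{-1/d}/8$, and split the remaining mass equally among them. Each has mass at least $1/(2k)$, so it is cheap only at distance less than $(2ka)^{1/p}=k^{-1/d}/16$. The atoms of the triple are cheap only within distance $1/8$ of $-\omega/4$. This gives (a).

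*Step 2: every list has expected loss at least $J\tau$.* We claim that for any point $z$ and any set $S$ of atoms,
$$\sum_{x\in S}\nu(x)\|x-z\|^p\ge(|S|-1)\tau.\tag{2}$$
By (a), the atoms outside one site contribute at least $\tau$ each. It therefore suffices to consider two or three atoms of one triple.

The distances from $z$ to two such atoms satisfy $r_1+r_2\ge\Delta$, hence $r_1^p+r_2^p\ge\beta\Delta^p$. Together they contribute at least $\tau$. For three atoms, one of the two outer atoms is at distance at least $\Delta$ from $z$ and contributes at least $\tau$. The other two contribute at least $\tau$ more. This proves (2).

Now assign each of the $k+J$ atoms to its nearest point of the list. Summing (2) over the $k$ points bounds the expected loss below by $J\tau$.

*Step 3: the advice.* For a triple centered at $x$, define
$$K_0=\begin{cases}\{x-\Delta\omega,\ x+\Delta\omega/2\},&p\ge1,\\ \{x-\Delta\omega,\ x\},&p<1,\end{cases}$$
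and let $K_1$ be the reflection of $K_0$ in $x$. Each of these sets has $\nu$-weighted loss exactly $\tau$ on the triple. On the three atoms, the loss of $K_0$ minus that of $K_1$ is $(-\gamma,0,\gamma)$, where $\gamma\ge(\Delta/2)^p$.

Form $n$ groups of experts. Each group contains one pair of experts for every string $u\in\{0,1\}^b$. Add one extra expert if $k$ is odd. This uses at most $k2^b\le N$ experts, and the others give arbitrary advice.

A *task* consists of a group and an index $r\in[b]$. Take $nb/J$ consecutive epochs of length $L=\lfloor TJ/(nb)\rfloor$. Since $T\ge D\ge nb$, we have $L\ge TJ/(2nb)$. In each epoch, assign $J$ tasks from distinct groups to the $J$ triples, so that every task is used once overall. This is possible because $J\in\{1,n\}$.

During a task with index $r$, pair $u$ of its group predicts the set $K_{u_r}$ of the assigned triple. Each idle group is assigned two single atoms, which all of its pairs predict. The extra expert, if there is one, predicts the remaining single atom. Any rounds left at the end repeat the advice of the last epoch.

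*Step 4: the regret.* Consider the $k$-subsets made of one pair from each group and the extra expert, if any. They have no loss on the single atoms. Each task is controlled by its own bit, so one such subset uses the better of $K_0$ and $K_1$ in every task.

Its expected loss in a task is at most $L\tau-\frac\gamma2\mathbb E|X|$. Here $X$ is a sum of $L$ independent variables that equal $1$ and $-1$ with probability $a$ each, and $0$ otherwise. In each leftover round its expected loss is at most $J\tau$. By Step 2,
$$\mathbb ER(T)\ge\tfrac12\,nb\,\gamma\,\mathbb E|X|.$$

Let $v=\mathbb EX^2=2aL$. Then $\mathbb EX^4\le v+3v^2$, and Hölder's inequality gives $\mathbb E|X|\ge v/\sqrt{1+3v}$. By (b), $v\ge aJT/(nb)\ge c_p\sigma^2T/D\ge c_p$. Hence $\mathbb E|X|\ge c_p\sqrt v$, and
$$\mathbb ER(T)\ge c_p\sqrt{\Delta^{2p}aJ\cdot nb\cdot T}\ge c_p\sqrt{\sigma^2DT}.\qquad∎$$

**Remark III.1.** The first construction also applies to the zero-one loss, with $\tau=a$, $\gamma=1$ and the sets $K_0,K_1$ of the case $p<1$. Inequality (2) is then immediate. Thus Theorem III.2(i) is optimal as well, for $N\ge2k$ and $T\ge D$.

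## IV. List Regression in Higher Dimensions

Lemma III.1 relies on the order of the line. In higher dimensions we keep a weight for every subset, and let the auxiliary expert modify the learner's own list.

Define the random map $\mathrm{Swap}:\mathcal Y^k\to\mathcal Y^k$ as follows, with $h=2(2/k)^{1/d}$ and $m=\lceil\theta k/2\rceil$.

1. Scan the list. Mark an entry as an *anchor* if it is farther than $h$ from all earlier anchors.
2. Choose $m$ of the other entries uniformly at random.
3. Replace them by independent uniform points of $\mathcal Y$.

There are at most $k/2$ anchors. This follows from (V2) if $h\le1$, and otherwise there is only one anchor. So at least $\lceil k/2\rceil\ge m$ entries are available in step 2.

The key property is that Swap improves the loss in proportion to its square, up to an error of order $\sigma^2$.

**Lemma IV.1.** *There are $a_p,b_p>0$ such that, for every list $Z$ and every loss $\ell(z)=\|z-y\|^p$ with $y\in\mathcal Y$,*
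$$\ell(Z)^2\le a_p\big(\ell(Z)-\mathbb E\,\ell(\mathrm{Swap}(Z))\big)+b_p\sigma^2.$$

*Proof.* See Appendix C.

> **Algorithm 2: Swap-Hedge**
>
> Run $\mathrm{EW}(\pi,D)$ on the $k$-subsets of $[N]$ and an auxiliary expert $0$, with $\pi_0=1/2$ and $\pi_A=1/\big(2\binom Nk\big)$. In round $t$:
>
> 1. Draw a subset $A$ with probability $w_{t,A}/(1-w_{t,0})$.
> 2. Independently draw $j\ge0$ with probability $(1-w_{t,0})w_{t,0}^{\,j}$.
> 3. Apply Swap $j$ times to $f_t(A)$ and output the result. Let $P_t$ be its distribution.
> 4. Observe $\ell_t$. Pass to EW the costs $c_{t,A}=\ell_t(f_t(A))$ for all $A$, and $c_{t,0}=\mathbb E_{Z\sim P_t}\ell_t(\mathrm{Swap}(Z))$.

**Theorem IV.2.** *For every dimension, norm and $p>0$, Swap-Hedge satisfies*
$$\mathbb ER(T)\le C_p\big(\sqrt{D\sigma^2T}+D\big).$$
*Hence, for $N\ge2k$ and $\sigma^2T\ge D$, the minimax regret is $\sqrt{D\sigma^2T}$ up to factors that depend only on $p$.*

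*Proof.* See Appendix C.

The two constructions in Theorem III.3 explain the change of rate at $p=d$. For $p\le d$, the regret comes from frequent errors at distance about $k^{-1/d}$. For $p>d$, it comes from errors at constant distance that are too rare to justify another entry of the list.

**Corollary IV.1 (quantizer design).** *Let $d\ge2$, let the norm be Euclidean, and let $n\ge2$ satisfy $n/\ln n\ge d\,k^{1+4/d}$. There is a randomized rule that, given $n$ i.i.d. samples from any distribution on $\mathcal Y$, outputs $k$ points whose expected excess squared distortion is at most*
$$C\sqrt{d\,k^{1-4/d}\ln n/n},$$
*where $C$ is an absolute constant.*

*Proof.* By (V2), $\mathcal Y$ has a $(1/n)$-net with at most $(2n)^d$ points. Take $k$ copies of each point as constant experts, so that $\Lambda=O(d\ln n)$. Rounding a quantizer to the net raises its distortion by at most $2/n$.

Run Swap-Hedge on the sample with $p=2$, and output the list of a uniformly random round. Since $Z_t$ is independent of $y_t$, the expected excess distortion is at most $(\mathbb ER(n)+2)/n$. Here $\sigma^2=k^{-4/d}$, and the condition on $n$ gives $D=O(\sigma^2n)$. Theorem IV.2 completes the proof. ∎

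This matches the lower bound in (1) up to the factor $\sqrt{d\ln n}$. That bound is proved by averaging over distributions, so it also applies to randomized rules.

**Remark IV.1.** Unless $\mathrm{NP}=\mathrm{RP}$, Theorem III.2(i) has no polynomial-time analogue for losses with convex sublevel sets in the plane. It is NP-complete to decide whether $n$ given points can be covered by $k$ axis-parallel squares of side $2r$ [23]. If a cover exists, there is one whose left and bottom sides pass through input coordinates.

Use the at most $n^2$ centers of such squares as constant experts. Draw $y_t$ uniformly from the input and set $\ell_t(z)=\mathbf 1\{\|z-y_t\|_\infty>r\}$. If a cover exists, the benchmark has zero loss, while every list that is not a cover has expected loss at least $1/n$. Once $\mathbb ER(T)\le T/(2n)$, the learner outputs a cover in some round with probability at least $1/2$. Regret $\mathrm{poly}(N,k)\sqrt T$ would achieve this with polynomial $T$.

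## V. Concluding Remarks

We determined the minimax regret of online list regression under power losses. For real-valued outcomes, it is attained with one weight per expert and sorting. The regret decreases polynomially in the list size whenever $p>d/2$, even though the benchmark becomes stronger.

Three questions remain. Our bounds match only for $T\ge D/\sigma^2$, and we have not determined the rate for shorter horizons. Swap-Hedge is not efficient, and Remark IV.1 leaves room for approximation schemes in fixed dimension. Finally, for scalar quantizer design, our argument gives $\tilde O(k^{-1}n^{-1/2})$ for large $n$. This improves the upper bound in (1) but does not reach its lower bound, because our matching construction for $p>d$ uses experts that move.

## Appendix A

### A. Exponential Weights

**Lemma A.1.** *For every distribution $u$ with $\mathrm{KL}(u\|\pi)\le B$, $\mathrm{EW}(\pi,B)$ satisfies*
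$$\sum_{t=1}^T\langle w_t-u,c_t\rangle\le B+3\sqrt{BV_T}.$$

*Proof.* Let $S_t=\sum_{r\le t}c_r$ and $v_t=V_t-V_{t-1}\le1$. Define
$$\Phi_t(\eta)=-\frac1\eta\ln\sum_i\pi_ie^{-\eta S_{t,i}}=\min_{u'}\Big\{\langle u',S_t\rangle+\frac{\mathrm{KL}(u'\|\pi)}\eta\Big\}.$$
Since $\eta_t\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)=-\frac1{\eta_t}\ln\sum_iw_{t,i}e^{-\eta_tc_{t,i}}\ge\langle w_t,c_t\rangle-\eta_tv_t.$$
The function $\Phi_t$ is nonincreasing and $\eta_{t+1}\le\eta_t$. The left sides therefore sum to at most $\Phi_T(\eta_T)\le\langle u,S_T\rangle+B/\eta_T$.

We have $B/\eta_T\le B+\sqrt{BV_T}$. Since $B+V_{t-1}\ge V_t$, we also have $\sum_t\eta_tv_t\le\sqrt B\sum_{t:v_t>0}v_t/\sqrt{V_t}\le2\sqrt{BV_T}$. Adding these bounds proves the claim. ∎

### B. Systematic Sampling

**Lemma A.2.** *The list of Algorithm 1 meets any given interval $I$ with probability $\min\{1,k\mu_t(I)\}$.*

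*Proof.* The quantile function is monotone and maps the uniform distribution on $(0,1)$ to $\mu_t$. The preimage of $I$ is therefore an interval of length $\mu_t(I)$. A uniformly shifted grid of spacing $1/k$ meets it with the stated probability. ∎

### C. Two Inequalities

For $H\in[0,1]$, define $\psi(H)=H\min\{1,\theta kH^{1/s}\}$.

**Lemma A.3.** *For $\kappa\ge1$ and $H\in[0,1]$,*
$$H^2\le2\big(\psi(H)-\kappa\theta H\big)+\big(1+(2\kappa)^{p+2}\big)\sigma^2.$$

*Proof.* We first show that
$$H^2\le\psi(H)+\sigma^2.\tag{3}$$
If $s\ge1$, then $\theta k=1$ and $\psi(H)=H^{1+1/s}\ge H^2$. If $s<1$ and $H\ge k^{-s}$, then $\theta kH^{1/s}=H\,(k^sH)^{(1-s)/s}\ge H$, so again $\psi(H)\ge H^2$. If $s<1$ and $H<k^{-s}$, then $H^2<\sigma^2$.

Next let $M=(2\kappa)^{\max\{s,1\}}$, and suppose that $H\ge Mk^{-s}$. For $s\ge1$ this gives $H^{1/s}\ge2\kappa\theta$. For $s<1$ it gives $H\ge2\kappa\theta$ and $\psi(H)\ge H^2$. In both cases $2\kappa\theta H\le\psi(H)$. If instead $H<Mk^{-s}$, then $2\kappa\theta H\le2\kappa M\sigma^2$. Since $s\le p$, in all cases
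$$2\kappa\theta H\le\psi(H)+(2\kappa)^{p+2}\sigma^2.$$
Adding this to (3) proves the lemma. ∎

**Lemma A.4.** *Let $Q\ge0$ and $\bar R=D+3\sqrt{DQ}$. If $Q\le C(\sigma^2T+\bar R)$, then $\bar R\le C'(\sqrt{D\sigma^2T}+D)$, where $C'$ depends only on $C$.*

*Proof.* Since $3C\sqrt{DQ}\le Q/2+9C^2D/2$, the hypothesis gives $Q\le2C\sigma^2T+(2C+9C^2)D$. Substitute this into the definition of $\bar R$. ∎

## Appendix B

**Proof of Lemma III.1.** We drop the index $t$. Each sublevel set $\{\ell\le\zeta\}$ is an interval, so Lemma A.2 gives
$$\Pr[\ell(Z)>\zeta]=\big(1-k\mu(\ell\le\zeta)\big)_+.$$
By the definition of $\lambda$, this is positive for $0\le\zeta<\lambda$ and zero for $\zeta\ge\lambda$. Integrating over $\zeta$,
$$\mathbb E\ell(Z)=\lambda-k\int_0^\lambda\mu(\ell\le\zeta)\,d\zeta=\lambda-k\int(\lambda-\ell)_+\,d\mu=\lambda-k\langle w,g\rangle.$$
On the other hand, $\ell(f_i)\ge\lambda-g_i$ and $g_i\ge0$ for every $i\in[N]$. Hence
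$$\ell(f(A))\ge\lambda-\max_{i\in A}g_i\ge\lambda-\sum_{i\in A}g_i.$$
Subtracting the two displays proves the lemma. ∎

**Proof of Theorem III.2.** The inequalities below hold for every realized sequence of advice and losses. Because $\ell_t$ is chosen before $Z_t$ is drawn, taking expectations turns them into bounds on $\mathbb ER(T)$.

Let $G_t=\lambda_t-\inf_z\ell_t(z)\in[0,1]$, $Q=\sum_tG_t^2$ and $\bar R=D+3\sqrt{DQ}$. The function $g_t$ is at most $G_t$. It vanishes outside $\{\ell_t<\lambda_t\}$, a set of $\mu_t$-mass at most $1/k$. Using Jensen's inequality for expert $0$, we obtain
$$\langle w_t,g_t\rangle\le\frac{G_t}k,\qquad\sum_{i=0}^Nw_{t,i}g_{t,i}^2\le\int g_t^2\,d\mu_t\le\frac{G_t^2}k.\tag{4}$$
Thus $V_T\le Q/k$. By Lemma A.1, every $u$ with $\mathrm{KL}(u\|\pi)\le\Lambda$ satisfies
$$k\sum_t\langle u-w_t,g_t\rangle\le k\Lambda+3\sqrt{k\Lambda Q}=\bar R.\tag{5}$$

The uniform distribution on a $k$-subset $A$ has divergence $\ln(2N/k)\le\Lambda$ from $\pi$. Lemma III.1 and (5) therefore give
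$$\sum_t\big(\mathbb E_t\ell_t(Z_t)-\ell_t(f_t(A))\big)\le\bar R\qquad\text{for every }A.\tag{6}$$
Since $Q\le T$, this proves (i).

For (ii), note that $s=p$, and put $H_t=G_t/2$. The growth condition gives $g_t(z)\ge H_t$ whenever $|z-y_t|\le H_t^{1/p}$. By (V1), $g_{t,0}\ge H_t^{1+1/p}$. Together with (4), this yields
$$\theta k\big(g_{t,0}-\langle w_t,g_t\rangle\big)\ge\theta kH_t^{1+1/p}-2\theta H_t\ge\psi(H_t)-2\theta H_t.$$
The point mass at expert $0$ has divergence $\ln2\le\Lambda$. By (5), the left side sums over $t$ to at most $\theta\bar R\le\bar R$. Lemma A.3 with $\kappa=2$ now gives
$$Q=4\sum_tH_t^2\le8\bar R+4(1+4^{p+2})\sigma^2T.$$
Lemma A.4 and (6) prove (ii). ∎

## Appendix C

**Proof of Lemma IV.1.** Let $z$ be an entry of $Z$ nearest to $y$. Put $\rho=\|z-y\|$ and $H=(\rho/2)^p$, so that $\ell(Z)=2^pH$. Let $Z_{\rm old}$ be the entries that Swap retains and $Z_{\rm new}$ the points that it inserts. Since $\ell(Z_{\rm old})\ge\ell(Z)$,
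$$\ell(\mathrm{Swap}(Z))\le\min\{\ell(Z),\ell(Z_{\rm new})\}+\big(\ell(Z_{\rm old})-\ell(Z)\big).\tag{7}$$

*Insertion.* By (V1), each new point lies within $\rho/2$ of $y$ with probability at least $(\rho/2)^d=H^{1/s}$. At least one of them does so with probability at least
$$1-e^{-mH^{1/s}}\ge\tfrac12\min\{1,mH^{1/s}\}\ge\tfrac14\min\{1,\theta kH^{1/s}\}.$$
On this event $\ell(Z_{\rm new})\le H$. With $\alpha=(2^p-1)/4$, the first term on the right of (7) therefore has expectation at most $\ell(Z)-\alpha\psi(H)$.

*Deletion.* The second term vanishes unless $z$ is deleted. Since $\theta k\ge1$, we have $m\le\theta k$. So $z$ is deleted with probability at most $m/(k/2)\le2\theta$. In that case some anchor within distance $h\le4k^{-1/d}$ of $z$ is retained, and
$$\ell(Z_{\rm old})\le(\rho+h)^p\le2^p(\rho^p+h^p)\le4^pH+8^pk^{-s}.$$

Combining the two estimates, with $\kappa=2\cdot4^p/\alpha\ge1$,
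$$\ell(Z)-\mathbb E\,\ell(\mathrm{Swap}(Z))\ge\alpha\big(\psi(H)-\kappa\theta H\big)-2\cdot8^p\sigma^2.$$
By Lemma A.3, the right side is at least $\alpha H^2/2-C_p\sigma^2$. Since $\ell(Z)^2=4^pH^2$, the claim follows. ∎

**Proof of Theorem IV.2.** As in Appendix B, we argue for each realized sequence. Let $P_t'$ be the distribution of $\mathrm{Swap}(Z)$ for $Z\sim P_t$. The number of swaps in Algorithm 2 is geometric, so
$$P_t=\sum_Aw_{t,A}\,\delta_{f_t(A)}+w_{t,0}P_t'.$$
This identity and Jensen's inequality give
$$\langle w_t,c_t\rangle=\mathbb E_t\ell_t(Z_t),\qquad \sum_Aw_{t,A}c_{t,A}^2+w_{t,0}c_{t,0}^2\le\mathbb E_t\big[\ell_t(Z_t)^2\big].$$

Let $Q=\sum_t\mathbb E_t[\ell_t(Z_t)^2]$ and $\bar R=D+3\sqrt{DQ}$, so that $V_T\le Q$. Every point mass has divergence at most $\ln\big(2\binom Nk\big)\le D$ from $\pi$. Lemma A.1 therefore gives
$$\sum_t\big(\mathbb E_t\ell_t(Z_t)-\ell_t(f_t(A))\big)\le\bar R\qquad\text{for every }A,\tag{8}$$
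$$\sum_t\big(\mathbb E_t\ell_t(Z_t)-c_{t,0}\big)\le\bar R.\tag{9}$$

Average Lemma IV.1 over $Z\sim P_t$, sum over $t$, and apply (9). This gives
$$Q\le a_p\bar R+b_p\sigma^2T.$$
Lemma A.4 and (8) prove the upper bound. If $\sigma^2T\ge D$, then $D\le\sqrt{D\sigma^2T}$, and Theorem III.3 supplies the matching lower bound. ∎
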